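# Ridge Functions and the Global Active Subspace Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the global active subspace (GAS) method recovers from a function of a few linear combinations of its inputs. For a ridge function $h(\theta\cdot z)$ of independent log-concave inputs, the leading GAS eigenvector has exactly the signs of $\theta$. No smoothness or monotonicity of $h$ is needed. For Gaussian inputs nothing more is true: if the $|\theta_i|$ are distinct, every direction with these signs is the leading eigenvector for some $h$. For functions of two linear combinations in general position, every symmetric matrix is a GAS matrix up to a multiple of the identity.

We then apply the method in rotated coordinates. Every square-integrable function of Gaussian inputs has an orthonormal frame in which its GAS matrix is diagonal, and for a ridge function these are exactly the frames containing $\pm\theta$. Repeatedly rotating to the GAS eigenvectors can be unstable, and we compute its exact local rate. Two modified iterations converge to $\pm\theta$ from almost every starting point, at linear rates independent of the dimension.

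## 1. Introduction

The active subspace (AS) method of Constantine et al. [3] reduces the dimension of a function $f$ using the leading eigenvectors of $\mathrm E[\nabla f\nabla f^T]$. It is exact when an exact reduction exists: if $f$ depends only on the projection of its input onto a subspace $V$, the range of this matrix lies in $V$ (see Constantine et al. [4]). Yue and Ökten [18] introduced the global active subspace (GAS) method, in which each partial derivative is replaced by a divided difference between two independent values of one input. They also derived sensitivity measures from the resulting matrix [19]. Their error bounds contain Taylor remainders, and do not say whether the method finds $V$. One of their experiments suggests that it might: for the discontinuous function $\mathbf 1\{\theta\cdot z>0\}$, the computed leading eigenvector follows $\theta$.

In this paper we ask what the GAS matrix of such a function says about $V$. The answer has three parts.

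1. If $V$ is spanned by one vector $\theta$ and the inputs are independent and log-concave, the matrix has the sign pattern of $\theta\theta^T$ (Theorem 2.2). For Gaussian inputs, this and the symmetries of $\theta$ are the only constraints on the leading eigenvector (Theorem 2.7).
2. If $V$ is in general position and has dimension at least two, there is no constraint on the eigenvectors for Gaussian inputs. The global active subspace can even be $V^\perp$ (Theorem 2.8).
3. For one direction and Gaussian inputs, the signs suffice to recover $\theta$ exactly if the method is repeated in rotated coordinates. Accuracy $\epsilon$ needs $O(\log(1/\epsilon))$ GAS matrices, with an absolute constant, for every nonconstant square-integrable profile (Theorem 4.3). For Lipschitz profiles, an iteration with one Monte Carlo sample per step converges linearly (Theorem 4.2).

Recovering $\theta$ without knowing $h$ is a classical problem. Li and Duan [12] showed that linear regression finds a multiple of $\theta$, possibly zero, for elliptically distributed inputs. Neykov et al. [14] recover the signs of $\theta$ for Gaussian inputs under conditions on $h$, and Damian et al. [5] describe how the difficulty depends on $h$. These papers use independent samples, whereas GAS evaluates $f$ at related points. Fornasier et al. [6] recover smooth ridge functions from chosen points by approximating gradients. The sign rule proved here needs neither rotational symmetry, nor small increments, nor a condition on the shape of $h$. The idea of adapting the coordinates to a current estimate appears in Hristache et al. [9] and, for finite differences, in Lewis et al. [10]. To our knowledge it has not been analyzed for the GAS matrix.

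Section 2 proves the sign rule and describes the attainable matrices. Section 3 introduces the rotated frames and two algorithms, whose errors are analyzed in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2. Global Active Subspaces of Ridge Functions

Let $d\ge2$, and let $z\in\mathbb R^d$ have independent components with log-concave densities $p_1,\dots,p_d$. Such densities are bounded. By *Gaussian inputs* we mean $z\sim\mathcal N(0,I_d)$. We always assume $f\in L^r$ with respect to the law of $z$, where $r=2$ for Gaussian inputs and $r=4$ otherwise.

Let $v$ be an independent copy of $z$, and put $\delta=z-v$ and $m=(z+v)/2$. Write $z^i$ for $z$ with $z_i$ replaced by $v_i$, and $z^{ij}$ for $z$ with both $z_i$ and $z_j$ replaced. The GAS matrix of [18] is

$$C=C(f)=\mathrm E[Df\,Df^T],\qquad D_if=\frac{f(z)-f(z^i)}{\delta_i}.$$

A *ridge function* is a function $f(z)=h(\theta\cdot z)$ with $|\theta|=1$. We call it nonconstant if it is not almost surely constant. We will use Dawson's integral

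$$F(x)=e^{-x^2}\int_0^xe^{t^2}dt=\frac1{4\mathrm i}\int_{\mathbb R}\operatorname{sgn}(s)\,e^{-s^2/4}e^{\mathrm isx}\,ds. \tag{2.1}$$

### 2.1. Derivation of the Sign Rule

The diagonal of $C$ may be infinite when $f$ is discontinuous. The other entries always exist as principal values, and we define them in this way. They agree with the ordinary expectations whenever those exist. For $i\ne j$, let $\Omega_\epsilon=\{|\delta_i|>\epsilon,\ |\delta_j|>\epsilon\}$.

**Lemma 2.1.** *For $i\neq j$, the limit $C_{ij}=\lim_{\epsilon\to0}\mathrm E[D_if\,D_jf\,\mathbf 1_{\Omega_\epsilon}]$ exists and is continuous in $f\in L^r$. Moreover,*

$$C_{ij}=\frac12\lim_{\epsilon\to0}\mathrm E\left[\frac{(f(z)-f(z^{ij}))^2}{\delta_i\delta_j}\,\mathbf 1_{\Omega_\epsilon}\right]. \tag{2.2}$$

*Proof.* Let $H^\epsilon g(x)=\int_{|x-y|>\epsilon}g(y)(x-y)^{-1}dy$. By the theorem of M. Riesz, these operators are uniformly bounded and converge strongly on $L^2(\mathbb R)$ and $L^4(\mathbb R)$ (Stein [16, Chapter II]). With $H^\epsilon$ acting on the $i$th variable,

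$$\mathrm E[D_if\,\mathbf 1_{\{|\delta_i|>\epsilon\}}\mid z]=f\,H^\epsilon p_i-H^\epsilon(fp_i).$$

Since $p_i$ is bounded, the second term converges in mean square, with norm at most a constant times $\|f\|_2$. The factor $H^\epsilon p_i$ converges in $L^4$, and for Gaussian inputs it converges uniformly to a bounded function. Hence the left side converges in mean square to $G_if$, where $G_i:L^r\to L^2$ is bounded and linear. As $v_i$ and $v_j$ are independent, $C_{ij}=\mathrm E[G_if\,G_jf]$. This proves the first claim.

Put $\psi=\mathbf 1_{\Omega_\epsilon}/(\delta_i\delta_j)$, $a=f(z)-f(z^i)$ and $b=f(z)-f(z^j)$. Exchanging $z_i$ with $v_i$ preserves $a^2$ and reverses the sign of $\psi$, so $\mathrm E[a^2\psi]=0$. Similarly $\mathrm E[b^2\psi]=0$. Exchanging $z_j$ with $v_j$ turns $(a-b)^2$ into $(f(z)-f(z^{ij}))^2$. Therefore

$$2\mathrm E[ab\psi]=-\mathrm E[(a-b)^2\psi]=\mathrm E[(f(z)-f(z^{ij}))^2\psi].\qquad\square$$

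The weight in (2.2) takes both signs. For a ridge function it can be averaged to a nonnegative weight. The partial fraction step that does this is the one behind the classical product formula for Hilbert transforms.

**Theorem 2.2.** *Let $f(z)=h(\theta\cdot z)$ be nonconstant. Then*

$$\operatorname{sgn}C_{ij}=\operatorname{sgn}(\theta_i\theta_j)\qquad\text{for all }i\ne j.$$

*For Gaussian inputs we also have*

$$|C_{ij}|\ge\kappa\,|\theta_i\theta_j|,\qquad \kappa=\tfrac19\operatorname{Var}h\big(\sqrt{5/6}\,Z\big)>0,\quad Z\sim\mathcal N(0,1). \tag{2.3}$$

*Proof.* If $\theta_i=0$, then $D_if=0$. We may thus assume $\theta_i\theta_j\neq0$. Put

$$X=\theta_i\delta_i,\qquad Y=\theta_j\delta_j,\qquad M=\theta_im_i+\theta_jm_j+\sum_{k\ne i,j}\theta_kz_k .$$

Condition on $m_i$, $m_j$ and the $z_k$ with $k\ne i,j$. The conditional density of $\delta_i$ at $t$ is proportional to $p_i(m_i+t/2)\,p_i(m_i-t/2)$, which is even and log-concave. So $X$ and $Y$ are conditionally independent, with even densities $p$ and $q$ that are nonincreasing on $(0,\infty)$. The numerator in (2.2) is $\Psi(X+Y)$, where

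$$\Psi(s)=\big(h(M+s/2)-h(M-s/2)\big)^2.$$

*A nonnegative weight.* Suppose first that $h$ is smooth with compact support. Then $\Phi(s)=\Psi(s)/s$ is odd and has Lipschitz constant at most $3\|h'\|_\infty^2$. We have

$$\frac{\Psi(X+Y)}{XY}=\frac{\Phi(X+Y)}X+\frac{\Phi(X+Y)}Y .$$

Insert this in (2.2), and symmetrize the first term in $X$ and the second in $Y$. The integrands become bounded, so the cutoff can be removed:

$$\frac{2C_{ij}}{\theta_i\theta_j}=\mathrm E\,\frac{\Phi(Y+X)-\Phi(Y-X)}{2X}+\mathrm E\,\frac{\Phi(X+Y)-\Phi(X-Y)}{2Y}.$$

For $x>0$, the conditional mean of $\Phi(Y+x)-\Phi(Y-x)$ equals $2\int_0^\infty\Phi(s)(q(s-x)-q(s+x))\,ds$. This integrand is nonnegative, because $|s-x|\le s+x$. Define

$$k_{p,q}(s)=\int_0^\infty\frac{p(x)}x\big(q(s-x)-q(s+x)\big)dx\ \ge0,\qquad s>0.$$

Tonelli's theorem now gives equality in

$$\frac{C_{ij}}{\theta_i\theta_j}\ \ge\ \mathrm E\int_0^\infty\frac{\Psi(s)}s\big(k_{p,q}(s)+k_{q,p}(s)\big)ds. \tag{2.4}$$

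For general $h$, let $I_k$ be the interior of the support of $p_k$, let $J=\sum_k\theta_kI_k$, and set $h=0$ outside $J$. Choose $h_n\in C_c^\infty(J)$ such that $h_n\to h$ almost everywhere and $h_n(\theta\cdot z)\to f$ in $L^r$. Lemma 2.1 and Fatou's lemma give (2.4) for $h$.

*Strict positivity.* Let $a,b\in(0,\infty]$ be the right endpoints of the supports of $p$ and $q$. Suppose that $a\ge b$ and $k_{p,q}(s)=0$ for some $s\in(0,a)$. By monotonicity, $q$ is then constant on $(|s-x|,s+x)$ for almost every $x\in(0,a)$. These open intervals cover $(0,s+a)$, so $q$ is constant there. This is impossible for an even probability density whose support ends at $b\le a$. The case $b\geq a$ is symmetric. Hence $k_{p,q}+k_{q,p}>0$ on $(0,\max(a,b))$.

If $C_{ij}=0$, then (2.4) forces $\Psi(X)=0$ almost surely. That is,

$$h(\theta_iz_i+R)=h(\theta_iv_i+R)\quad\text{almost surely},$$

where $R=M-\theta_im_i$ is independent of $(z_i,v_i)$. So $h$ is almost everywhere constant on $t+\theta_iI_i$ for a dense set of $t\in\sum_{k\ne i}\theta_kI_k$. These open intervals cover the interval $J$. Thus $f$ is constant, a contradiction.

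*Gaussian inputs.* Assume $|\theta_i|\ge|\theta_j|$, and put $\tau^2=\theta_i^2+\theta_j^2\le1$. Let $w$ be the density of $X+Y\sim\mathcal N(0,2\tau^2)$. Given $X+Y=s>0$, the variable $X$ is normal with mean $\mu=s\theta_i^2/\tau^2\le s$ and variance $2\theta_i^2\theta_j^2/\tau^2$. The formula for the Hilbert transform of a Gaussian gives

$$k_{p,q}(s)=w(s)\ \mathrm{p.v.}\,\mathrm E[X^{-1}\mid X+Y=s]=w(s)\frac{2tF(t)}\mu,\qquad t=\frac{s|\theta_i|}{2\tau|\theta_j|}\ge\frac s{2\tau}.$$

We have $2tF(t)\ge1-e^{-t^2}$, and $1-e^{-y}\ge ye^{-y/2}$ for $y\geq0$. Therefore

$$k_{p,q}(s)\ge \frac{s}{4\tau^2}\,w(s)\,e^{-s^2/(8\tau^2)}.$$

The function $w(s)e^{-s^2/(8\tau^2)}$ is $\sqrt{2/3}$ times the density of $S\sim\mathcal N(0,4\tau^2/3)$. Take $S$ independent of $M\sim\mathcal N(0,1-\tau^2/2)$. Then (2.4) gives

$$\frac{C_{ij}}{\theta_i\theta_j}\ge\frac{\sqrt{2/3}}{8\tau^2}\,\mathrm E\,\Psi(S).$$

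The variables $M\pm S/2$ have variance $\nu=1-\tau^2/6\in[5/6,1]$ and correlation $\rho=1-2\tau^2/(3\nu)\ge0$. The Hermite expansion of $h$ yields

$$\mathrm E\,\Psi(S)\ge2(1-\rho)\operatorname{Var}h(\sqrt\nu Z)\ge\frac{4\tau^2}3\sqrt{5/6}\,\operatorname{Var}h\big(\sqrt{5/6}\,Z\big).$$

The last step uses that the $\mathcal N(0,\nu)$ density is at least $\sqrt{5/6}$ times the $\mathcal N(0,5/6)$ density. The resulting constant is $\sqrt5/18>1/9$. $\square$

**Corollary 2.3.** *Let $f(z)=h(\theta\cdot z)$ be nonconstant, and replace any infinite diagonal entries of $C$ by arbitrary positive numbers. Then the largest eigenvalue is simple, and it has an eigenvector $u$ with $\operatorname{sgn}u_i=\operatorname{sgn}\theta_i$ for all $i$.*

*Proof.* The rows and columns with $\theta_i=0$ vanish. After conjugation by $\operatorname{diag}(\operatorname{sgn}\theta_i)$, the remaining block is nonzero and nonnegative, with positive entries off the diagonal. Apply the Perron–Frobenius theorem. $\square$

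### 2.2. Construction of Functions with a Prescribed Matrix

From here to the end of Section 4 the inputs are Gaussian. For $\zeta\in\mathbb C^d$, put $e_\zeta(z)=\exp(\sum_k\zeta_kz_k)$. For a subspace $V\subseteq\mathbb R^d$, let $\mathcal X_V$ be the real span of the real and imaginary parts of the $e_\zeta$ with $\zeta\in V+\mathrm iV$. These functions are real analytic, have finite GAS matrices, and depend only on the projection of $z$ onto $V$.

**Lemma 2.4.** *Let $\zeta=\alpha+\mathrm i\beta$ and $\zeta'=\alpha'+\mathrm i\beta'$. Then*

$$\mathrm E\big[D_ie_\zeta\,\overline{D_je_\zeta}\big]=e^{2|\alpha|^2}\times\begin{cases}\ell_i\bar\ell_j,&i\ne j,\\ \nu_i,&i=j,\end{cases} \tag{2.5}$$

*where*

$$\ell_i=F(\alpha_i)+\mathrm ie^{-\alpha_i^2}\int_0^{\beta_i}e^{-t^2}dt,$$

$$\nu_i=2e^{-\alpha_i^2}\left(\int_0^{\alpha_i}(\alpha_i-t)e^{t^2}dt+\int_0^{\beta_i}(\beta_i-t)e^{-t^2}dt\right).$$

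*Moreover, with $K$ depending only on $d$, $\alpha$ and $\alpha'$,*

$$\big|\mathrm E[D_ie_\zeta\,D_je_{\zeta'}]\big|\le K|\zeta||\zeta'|\,e^{-|\beta+\beta'|^2/4}. \tag{2.6}$$

*Proof.* The vectors $m\sim\mathcal N(0,I/2)$ and $\delta\sim\mathcal N(0,2I)$ are independent, and $\mathrm Ee^{t\delta_i}=e^{t^2}$ for complex $t$. The expectation in (2.5) factors over the coordinates. A coordinate $k\ne i,j$ contributes $e^{2\alpha_k^2}$. If $i\ne j$, coordinate $i$ contributes

$$\mathrm E[e^{2\alpha_im_i}]\ \mathrm E\,\frac{e^{\alpha_i\delta_i}-e^{-\mathrm i\beta_i\delta_i}}{\delta_i}=e^{\alpha_i^2}\int_{-\mathrm i\beta_i}^{\alpha_i}e^{t^2}dt=e^{2\alpha_i^2}\ell_i,$$

and coordinate $j$ contributes the corresponding conjugate. If $i=j$, the contribution is

$$e^{\alpha_i^2}\,\mathrm E\,\frac{2\cosh(\alpha_i\delta_i)-2\cos(\beta_i\delta_i)}{\delta_i^2}=e^{2\alpha_i^2}\nu_i,$$

by Taylor's formula with integral remainder.

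For (2.6), write $D_ie_\zeta=e^{\zeta\cdot m}\,\zeta_i\int_0^1e^{\zeta\cdot\delta/2-t\zeta_i\delta_i}dt$. The factor multiplying $e^{\zeta\cdot m}$ depends only on $\delta$, and has modulus at most $|\zeta|e^{2|\alpha||\delta|}$. Finally, $|\mathrm Ee^{(\zeta+\zeta')\cdot m}|=e^{(|\alpha+\alpha'|^2-|\beta+\beta'|^2)/4}$. $\square$

Adding a multiple of $I$ does not change eigenvectors. We therefore work in the space $\mathcal S$ of symmetric matrices modulo multiples of $I$, with a Euclidean norm. Let $Q(f)\in\mathcal S$ be the class of $C(f)$, and let $Q(f,g)$ be the associated symmetric bilinear map.

Let $\mathcal K_V$ be the set of $Y\in\mathcal S$ with the following property: for every finite $\mathcal F\subset\mathcal X_V$ and every $\epsilon>0$, some $g\in\mathcal X_V$ satisfies

$$\|Q(g)-Y\|<\epsilon,\qquad\|Q(g,f)\|<\epsilon\quad\text{for all }f\in\mathcal F. \tag{2.7}$$

This set is a convex cone. Indeed, to obtain $Y+Y'$, choose $g$ for $Y$, then choose $g'$ for $Y'$ with $g$ added to $\mathcal F$, and take $g+g'$. This is the usual convexity argument for essential numerical ranges (see Li and Poon [11]).

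**Lemma 2.5.** *Let $\mathcal E\subseteq\mathcal K_V$ be a linear subspace. Let $\Lambda:\mathcal S\to\mathcal S$ be linear, equal to the identity on $\mathcal E$, and such that $\Lambda Q(\mathcal X_V)\subseteq\mathcal E$. Given $Y_*\in\mathcal E$, $f_0\in\mathcal X_V$ and $\epsilon>0$, there is $f\in\mathcal X_V$ with*

$$\Lambda Q(f)=Y_*,\qquad\operatorname{dist}(Q(f)-Q(f_0),\mathcal E)<\epsilon.$$

*Proof.* Assume $\epsilon\|\Lambda\|\le1$. Let $\mathcal B$ be the closed unit ball of $\mathcal E$ centered at $Y_*-\Lambda Q(f_0)$, and let $Y_1,\dots,Y_n$ be a basis of $\mathcal E$. Choose $g_k^\pm$ successively to satisfy (2.7) for $\pm Y_k$, with $\mathcal F$ consisting of $f_0$ and the earlier choices. For $Y=\sum t_kY_k$, put

$$f_Y=f_0+\sum_k\Big(\sqrt{\max(t_k,0)}\,g_k^++\sqrt{\max(-t_k,0)}\,g_k^-\Big).$$

If the tolerances in (2.7) are small enough, then $\|Q(f_Y)-Q(f_0)-Y\|<\epsilon$ on $\mathcal B$. The continuous map $Y\mapsto Y+Y_*-\Lambda Q(f_Y)$ then sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $Y$, and we take $f=f_Y$. $\square$

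Elements of $\mathcal K_V$ come from oscillating functions. For $\alpha,\theta\in V$ with $\theta\ne0$, put

$$g_\omega(z)=e^{\alpha\cdot z}\cos(\omega\,\theta\cdot z). \tag{2.8}$$

As $\omega\to\infty$, (2.6) shows that $Q(g_\omega,f)\to0$ for every fixed $f\in\mathcal X_V$. It also shows that $C(g_\omega)$ is half the real part of (2.5) with $\beta=\omega\theta$, up to $o(1)$.

**Lemma 2.6.** *Let $\theta\in V$ have no zero component. Let $\mathcal D_\theta\subset\mathcal S$ consist of the classes of diagonal matrices whose $i$th and $j$th entries agree whenever $|\theta_i|=|\theta_j|$. Then $\mathcal D_\theta\subseteq\mathcal K_V$.*

*Proof.* Take $\alpha=t\theta$ and $g=\omega^{-1/2}g_\omega$. The $\ell_i$ stay bounded, while $\nu_i/\omega\to\sqrt\pi|\theta_i|e^{-t^2\theta_i^2}$. Hence $\mathcal K_V$ contains $\operatorname{diag}(|\theta_i|e^{-t^2\theta_i^2})$ for every real $t$.

Suppose these elements do not generate $\mathcal D_\theta$ as a convex cone. Then a nonzero linear functional on $\mathcal D_\theta$ is nonnegative on all of them. If $b_1,\dots,b_n$ are the distinct values of $|\theta_i|$, this gives $c\ne0$ with

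$$\sum_kc_k=0,\qquad\sum_kc_kb_ke^{-t^2b_k^2}\ge0\quad\text{for all }t.$$

The integral of the second sum over $t$ is $\sqrt\pi\sum c_k=0$, so that sum vanishes identically. Gaussians of different widths are linearly independent, and so $c=0$, a contradiction. $\square$

### 2.3. Attainable Eigenvectors and Matrices

We can now describe exactly which directions the method can return for a ridge function.

**Theorem 2.7.** *Let the inputs be Gaussian, and let $\theta$ and $u$ be unit vectors. The following are equivalent.*

*(a) The vector $u$ is a leading eigenvector of $C(f)$ for some nonconstant $f=h(\theta\cdot z)$ with finite GAS matrix.*

*(b) Up to replacing $u$ by $-u$, we have $\operatorname{sgn}u_i=\operatorname{sgn}\theta_i$ for all $i$, and $|u_i|=|u_j|$ whenever $|\theta_i|=|\theta_j|$.*

*In (a), the profile $h$ can be taken real analytic.*

*Proof.* By discarding and reflecting coordinates, we may assume that all $\theta_i>0$. The case of one remaining coordinate is trivial. The matrix $C(f)$ commutes with every permutation that fixes $\theta$. Together with Corollary 2.3, this shows that (a) implies (b).

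Assume (b), and let $V=\mathbb R\theta$. For a symmetric matrix $A$, define $\Lambda A=\operatorname{diag}((Au)_i/u_i)$. This map fixes diagonal matrices, so it acts on $\mathcal S$. By the permutation symmetry, $\Lambda Q(\mathcal X_V)\subseteq\mathcal D_\theta$.

Apply Lemma 2.5 with $\mathcal E=\mathcal D_\theta$, $Y_*=0$ and $f_0=e^{\theta\cdot z}$. We obtain $f\in\mathcal X_V$ such that $C(f)u$ is a multiple of $u$. For small $\epsilon$, the off-diagonal entries of $C(f)$ are close to those of $C(f_0)$, and hence positive. So $f$ is nonconstant, and the positive eigenvector $u$ is the leading one. $\square$

With a second direction, the sign constraint disappears as well.

**Theorem 2.8.** *Let the inputs be Gaussian, and let $V\subseteq\mathbb R^d$ be a subspace. The following are equivalent.*

*(a) For every symmetric matrix $A$ there are $f\in\mathcal X_V$ and $c\in\mathbb R$ with $C(f)=A+cI$.*

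*(b) Any two of the $d$ coordinate functionals are linearly independent on $V$.*

*In particular, (a) holds for almost every two-dimensional subspace.*

*Proof.* Suppose that coordinates $i$ and $j$ are dependent on $V$. When the other inputs are fixed, every $f\in\mathcal X_V$ is a ridge function of $(z_i,z_j)$, with a direction determined by $V$. Apply Theorem 2.2 in these two variables and average over the others. It follows that $C_{ij}(f)$ cannot take both signs on $\mathcal X_V$, so (a) fails.

Now assume (b). A generic $\theta\in V$ has distinct nonzero $|\theta_i|$, so $\mathcal K_V$ contains all diagonal matrices by Lemma 2.6. For generic $y,y'\in V$, the vectors $a_i=(y_i,y'_i)\in\mathbb R^2$ are pairwise linearly independent. For $x\in\mathbb R^2$, let $N(x)$ be the matrix with zero diagonal and

$$N_{ij}(x)=F(a_i\cdot x)F(a_j\cdot x)+\frac\pi4\operatorname{sgn}(\theta_i\theta_j)\,e^{-(a_i\cdot x)^2-(a_j\cdot x)^2}.$$

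Take $\alpha=(a_i\cdot x)_i\in V$ in (2.8). By (2.5), the off-diagonal part of $C(g_\omega)$ tends to a positive multiple of $N(x)$. Fix a large $\omega$, and cancel the diagonal of $Q(g_\omega)$ by adding a function given by (2.7), with $g_\omega$ included in $\mathcal F$. This shows that $N(x)\in\mathcal K_V$.

It suffices to prove that the $N(x)$ generate, as a convex cone, all symmetric matrices with zero diagonal. Then $\mathcal K_V=\mathcal S$, and Lemma 2.5 with $\Lambda$ equal to the identity gives (a). By separation, we must show that

$$W(x):=\sum_{i<j}b_{ij}N_{ij}(x)\ge0\quad\text{for all }x\in\mathbb R^2 \tag{2.9}$$

forces all $b_{ij}=0$. We put $b_{ji}=b_{ij}$.

Let $\chi_i(\xi)=\operatorname{sgn}\det(a_i,\xi)$ and $q_{ij}(\xi)=\xi^T(a_ia_i^T+a_ja_j^T)^{-1}\xi$. If $\xi=sa_i+ta_j$, then $s^2+t^2=q_{ij}(\xi)$ and $\operatorname{sgn}(st)=-\chi_i\chi_j$. From (2.1) and the Fourier transform of a Gaussian we get $W(x)=\int e^{\mathrm i\xi\cdot x}T(\xi)\,d\xi$, where

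$$T(\xi)=\frac1{16}\sum_{i<j}\frac{b_{ij}}{|\det(a_i,a_j)|}\big(\chi_i(\xi)\chi_j(\xi)+\operatorname{sgn}(\theta_i\theta_j)\big)e^{-q_{ij}(\xi)/4}.$$

The function $T$ is bounded and integrable, and $\int We^{-\epsilon|x|^2}dx\le4\pi^2\|T\|_\infty$ for all $\epsilon>0$. By (2.9), $W$ is integrable. Fourier inversion shows that, off the lines $\mathbb Ra_i$, the function $T$ agrees with the continuous function

$$\widetilde T(\xi)=(2\pi)^{-2}\int e^{-\mathrm i\xi\cdot x}W(x)\,dx.$$

These lines divide the plane into $2d$ open sectors. On each sector $\Sigma$, $T$ is the restriction of an even entire function $T_\Sigma$. We claim that all the $T_\Sigma$ are equal.

Otherwise, let $2n$ be the lowest degree in which their Taylor series at $0$ differ. By continuity, $n\ge1$. Near $0$, $\widetilde T$ is then a polynomial of degree less than $2n$ plus $O(|\xi|^{2n})$. Taking its central difference of order $2n$ at $0$ gives

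$$\int\sin^{2n}(\xi\cdot x/2)\,W(x)\,dx=O(|\xi|^{2n}).$$

Since $W\geq0$, Fatou's lemma along the two coordinate axes gives $\int|x|^{2n}W\,dx<\infty$. Thus $\widetilde T$ is of class $C^{2n}$. Approaching $0$ within each sector, we find that all the $T_\Sigma$ have the same derivatives of order $2n$ at $0$. This contradiction proves the claim.

Compare two sectors adjacent along $\mathbb Ra_i$. Only $\chi_i$ changes between them, so

$$\sum_{j\ne i}\pm\frac{b_{ij}}{|\det(a_i,a_j)|}\,e^{-q_{ij}(\xi)/4}=0\quad\text{for all }\xi,$$

with fixed signs. The forms $q_{ij}$, $j\ne i$, are distinct. On a generic line through $0$, the exponentials are therefore Gaussians of different widths. Hence all $b_{ij}=0$. $\square$

**Remark 2.9.** Let $d\ge3$, let $V$ be a generic plane, and let $A$ be the projection onto $V^\perp$. The function given by Theorem 2.8 has only two relevant directions, and these are exactly the last two GAS eigenvectors. Its conditional expectation given the first $d-2$ GAS variables is a constant. The number $c$ in this construction may be large, so the relative eigenvalue gap may be small. Section 5.1 gives an almost orthogonal leading eigenvector together with a large gap.

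## 3. Iterating the Global Active Subspace Method

The Gaussian law is invariant under rotations, but the GAS matrix depends on the coordinate axes. For an orthogonal matrix $U=[u_1,\dots,u_d]$, let $C^U$ be the GAS matrix of $z\mapsto f(Uz)$. If $U$ is the eigenvector matrix of $C$, the diagonal entries of $C^U$ are the quantities $\Gamma_i$ that Yue and Ökten [18] use to select the reduced dimension. Here we use the off-diagonal entries.

### 3.1. Self-Consistent Frames

We call $U$ *self-consistent* if $C^U_{ij}=0$ for all $i\ne j$. In such a frame, the method proposes no further rotation.

**Theorem 3.1.** *Every $f\in L^2$ has a self-consistent frame. If $f=h(\theta\cdot z)$ is nonconstant, then $U$ is self-consistent if and only if one of its columns is $\pm\theta$.*

*Proof.* The function $f(Uz)$ has ridge direction $U^T\theta$. By Theorem 2.2, $U$ is self-consistent exactly when this vector has a single nonzero component. This proves the second claim.

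For the first claim we use the parity argument familiar from proofs of the Borsuk–Ulam theorem (Matoušek [13]). Let $\mathcal P$ be the group of signed permutation matrices. Let $\mathcal H$ be the space of symmetric matrices with zero diagonal, and let $s(U)\in\mathcal H$ be the off-diagonal part of $C^U$. Rotations act continuously on $L^2$, so $s$ is continuous by Lemma 2.1. Also $s(UP)=P^Ts(U)P$ for $P\in\mathcal P$. Thus $s$ is a section of a vector bundle with fiber $\mathcal H$ over the closed manifold $O(d)/\mathcal P$. Both the fiber and the base have dimension $d(d-1)/2$.

Another section is the off-diagonal part of $U^T\operatorname{diag}(1,\dots,d)U$. Its only zero is the class of $I$. Its derivative there sends a skew-symmetric matrix $S$ to $((i-j)S_{ij})_{i,j}$, which is an isomorphism onto $\mathcal H$. So its intersection number with the zero section is $1$ modulo $2$. This number is a homotopy invariant (Guillemin and Pollack [8, Chapter 2]), and all sections are homotopic. Every smooth section therefore has a zero. By uniform approximation and compactness, so does $s$. $\square$

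**Remark 3.2.** The error analysis in [18] contains two remainder constants, $C_{U_1}$ and $C_{U_2}$. They are the differences between sums of the $\Gamma_i$ and the corresponding sums of eigenvalues. Lemma 2 of the revised version of [18] shows that $C_{U_2}=0$ if the eigenvector matrix has an identity block. Theorem 3.1 shows that a preliminary rotation can always arrange this, provided the matrices $C^U$ are finite. In a self-consistent frame with decreasing diagonal, $I$ is an eigenvector matrix, and both constants vanish for every reduced dimension.

**Remark 3.3.** The second claim of Theorem 3.1 does not extend to two directions. In Theorem 2.8, take a generic plane $V$ in $\mathbb R^d$, $d\geq3$, and a diagonal $A$ with distinct entries. The standard frame is then self-consistent, although none of its vectors lies in $V$.

### 3.2. The Iterated GAS Algorithms

The simplest iteration replaces $U$ by $U$ times the eigenvector matrix of $C^U$. This is a self-consistent field iteration, and such iterations often need damping (see Cancès et al. [2]). Theorem 4.1 shows when damping is needed here.

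Algorithm 1 takes a damped step in the manner of Oja [15], using one sample of the first column of $C^U$. Each step costs $d+1$ evaluations of $f$.

> **Algorithm 1: Iterated GAS with one sample per step**
>
> **Input:** $f$, a unit vector $u^{(0)}$, a step size $\eta>0$.
>
> For $n=0,1,\dots$:
>
> 1. Complete $u_1=u^{(n)}$ to an orthogonal matrix $U$ by any measurable rule.
> 2. Draw a new pair $(z,v)$, and compute the divided differences $D_1,\dots,D_d$ of $z\mapsto f(Uz)$.
> 3. Set $\tilde u=u_1+\eta D_1\sum_{j\ge2}D_ju_j$ and $u^{(n+1)}=\tilde u/|\tilde u|$.

Algorithm 2 uses only the signs of exact matrix entries. It relies on Kashin's theorem, in the following form (Ball [1, Lecture 4]). There is an absolute constant $c_0\in(0,1]$ such that, for every $d\geq2$, some $R\in O(d-1)$ satisfies

$$\|x\|_1+\|Rx\|_1\ge2c_0\sqrt{d-1}\,|x|\qquad\text{for all }x\in\mathbb R^{d-1}. \tag{3.1}$$

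Put $c_1=c_0/\sqrt2$ and $\varrho=\sqrt{1-c_1^2}$.

> **Algorithm 2: Iterated GAS with signs**
>
> **Input:** $f$, a unit vector $u^{(0)}$, a matrix $R$ satisfying (3.1).
>
> For $n=0,1,\dots$:
>
> 1. Complete $u^{(n)}$ to an orthogonal matrix $U=[u^{(n)},B]$, and put $U'=[u^{(n)},BR^T]$.
> 2. Set $g=\dfrac1{2\sqrt{d-1}}\displaystyle\sum_{j\ge2}\big(\operatorname{sgn}(C^U_{1j})\,u_j+\operatorname{sgn}(C^{U'}_{1j})\,u'_j\big)$.
> 3. Set $\tilde u=u^{(n)}+c_0\varrho^ng$ and $u^{(n+1)}=\tilde u/|\tilde u|$.

## 4. Error Analysis

In this section $f=h(\theta\cdot z)$ is nonconstant. Angles are measured between lines. We write $h[x,y]=(h(x)-h(y))/(x-y)$. For independent standard normal $Z$ and $Z'$, put

$$\sigma^2=\operatorname{Var}h(Z)=\operatorname{Var}f,\qquad\Gamma=\mathrm E\,h[Z,Z']^2.$$

If $\vartheta=U^T\theta$ and $x=\vartheta\cdot z$, the divided differences of $f(Uz)$ are

$$D_j=\vartheta_j\,h[x,\,x-\vartheta_j\delta_j], \tag{4.1}$$

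with $D_j=0$ when $\vartheta_j=0$. We begin with the undamped iteration.

**Theorem 4.1.** *Let $h$ be Lipschitz. Let $\varphi$ be the angle between $u_1$ and $\theta$. Let $\varphi^+$ be the angle between $Uy$ and $\theta$, where $y$ is the leading eigenvector of $C^U$. As $\varphi\to0$,*

$$\varphi^+=\frac12\left|1-\frac{\sigma^2}\Gamma\right|\varphi+o(\varphi),$$

*uniformly in $d$ and in the other columns of $U$. Thus the true direction is attracting if $\sigma^2<3\Gamma$, and repelling if $\sigma^2>3\Gamma$.*

*Proof.* Let $L$ be the Lipschitz constant. Up to a sign, $\vartheta=(\cos\varphi,\vartheta')$, and we put $s=|\vartheta'|=\sin\varphi$. The pair $(x,x-\vartheta_1\delta_1)$ is Gaussian with unit variances and correlation $s^2$. Its law tends to that of $(Z,Z')$ in total variation.

Let $\omega(x,a)=\sup_{0<|t|\le a}|h[x,x+t]-h'(x)|$. This is at most $2L$, and tends to $0$ with $a$ for almost every $x$. For $j\ge2$ with $\vartheta_j\neq0$,

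$$\mathrm E\big|h[x,x-\vartheta_j\delta_j]-h'(x)\big|\le\mathrm E\,\omega(Z,\sqrt s)+2L\,\mathrm P(|\delta_j|>s^{-1/2})=o(1).$$

Put $\gamma=\mathrm E[h'(Z)h[Z,Z']]$. By (4.1), we have $C^U_{11}=\Gamma+o(1)$ and $C^U_{1j}=(\gamma+o(1))\vartheta_j$, uniformly in $j\geq2$. The remaining block has norm at most $L^2s^2$. The largest eigenvalue is therefore $\Gamma+o(1)$. The last $d-1$ eigenvector equations show that $y$ is proportional to $(1,(\gamma/\Gamma)\vartheta'+o(s))$. Hence

$$\varphi^+=|1-\gamma/\Gamma|\,\varphi+o(\varphi).$$

It remains to compute $\gamma$. For fixed $b$, the function $a\mapsto(h(a)-h(b))^2/(a-b)$ is Lipschitz, with derivative $2h'(a)h[a,b]-h[a,b]^2$. Gaussian integration by parts, followed by symmetrization in $Z$ and $Z'$, gives

$$2\gamma-\Gamma=\mathrm E\left[Z\,\frac{(h(Z)-h(Z'))^2}{Z-Z'}\right]=\frac12\mathrm E\,(h(Z)-h(Z'))^2=\sigma^2 .$$

So $\gamma=(\Gamma+\sigma^2)/2$, which proves the theorem. $\square$

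The same proof gives a simple correction. If $C^U_{11}$ is replaced by $(C^U_{11}+\operatorname{Var}f)/2$ before the eigenvector is computed, then $\varphi^+=o(\varphi)$ for every Lipschitz profile.

The next two results are global.

**Theorem 4.2.** *Let $h$ have Lipschitz constant $L$, let $\kappa$ be as in (2.3), and let $0<\eta\le\kappa/(6L^4)$. Let $\varphi_n$ be the angle between $\theta$ and the iterate $u^{(n)}$ of Algorithm 1. If $u^{(0)}\cdot\theta\ne0$, then*

$$\mathrm E\tan^2\varphi_n\le(1-\eta\kappa)^n\tan^2\varphi_0 .$$

*Proof.* Condition on the current frame. Put $t=\vartheta_1\neq0$ and $s^2=1-t^2$. If $s=0$ the iterate does not move, so assume $s>0$. By (4.1), $D_1D_j=t\vartheta_jK_j$ with $|K_j|\le L^2$. Theorem 2.2 gives $\mathrm EK_j\ge\kappa$ whenever $j\geq2$ and $\vartheta_j\ne0$. Set

$$a=\frac\eta{s^2}\sum_{j\ge2}K_j\vartheta_j^2,\qquad b=\eta L^2 .$$

Then $\mathrm Ea\ge\eta\kappa$ and $|a|\le b$. Since $\kappa\le L^2/9$, we have $b<1/10$. The update satisfies

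$$\tilde u\cdot\theta=t(1+s^2a)\ne0,\qquad|\tilde u|^2\le1+t^2s^2b^2 .$$

Using $(1+y)^{-2}\le1-2y+4y^2$ for $|y|\le1/10$, we obtain

$$\begin{aligned}
\frac{\tan^2\varphi_{n+1}}{\tan^2\varphi_n}&\le\frac{1-2t^2a+t^2b^2}{(1+s^2a)^2}\\
&\le(1-2t^2a+t^2b^2)(1-2s^2a+4s^2b^2)\\
&=1-2a+(t^2+4s^2)b^2+t^2s^2(b^2-2a)(4b^2-2a)\\
&\le1-2a+6b^2 .
\end{aligned}$$

The conditional mean of the last expression is at most $1-2\eta\kappa+6\eta^2L^4\le1-\eta\kappa$. The result follows by induction. $\square$

A uniformly random starting vector has $\tan^2\varphi_0=O(d)$ with probability $0.99$. With the largest permitted step, Markov's inequality then shows that

$$O\big(L^4\kappa^{-2}\,d\log(d/\epsilon)\big)$$

evaluations give an angle below $\epsilon$ with probability $0.98$. In contrast, the bias described in Theorem 2.7 remains when the sample size is infinite.

**Theorem 4.3.** *Let $f=h(\theta\cdot z)$ be nonconstant and square-integrable. Suppose $u^{(0)}\cdot\theta\ne0$, and choose the sign of $\theta$ to make this product positive. Then the iterates of Algorithm 2 satisfy*

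$$|u^{(n)}-\theta|\le\sqrt2\,\varrho^n,$$

*where $\varrho<1$ is an absolute constant.*

*Proof.* We prove the bound by induction, together with $u^{(n)}\cdot\theta>0$. Both hold for $n=0$. Put $e=|u^{(n)}-\theta|$ and $\bar e=\sqrt2\varrho^n$, so that the step size is $c_1\bar e$. Let $\varphi_n<\pi/2$ be the current angle.

We have $|g|\le1$ and $g\perp u^{(n)}$. Theorem 2.2 gives $\operatorname{sgn}C^U_{1j}=\operatorname{sgn}(u_j\cdot\theta)$, and likewise for $U'$. By (3.1),

$$g\cdot\theta=\frac{\|B^T\theta\|_1+\|RB^T\theta\|_1}{2\sqrt{d-1}}\ge c_0\sin\varphi_n\ge c_1e .$$

In particular $\tilde u\cdot\theta>0$. Since $|\tilde u|\ge1$, normalization is the projection onto the unit ball, and it does not increase the distance to $\theta$. Therefore

$$|u^{(n+1)}-\theta|^2\le e^2-2c_1^2e\bar e+c_1^2\bar e^2 .$$

The right side is convex in $e\in[0,\bar e]$. Its values at the endpoints are $c_1^2\bar e^2$ and $(1-c_1^2)\bar e^2$. Both are at most $\varrho^2\bar e^2$, because $c_1^2\le1/2$. $\square$

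**Remark 4.4.** Once the lower bound on $g\cdot\theta$ is known, the argument with geometrically decreasing steps is standard. See Goffin [7], and Wang et al. [17] for related alignment conditions on the sphere. The new ingredient is Theorem 2.2, which supplies that bound for every profile. Theorem 4.3 counts exact matrices, and does not bound the number of samples needed to determine their signs.

## 5. Examples

The inputs are Gaussian in the first three examples.

### 5.1. Example 1: A Reversed Ranking

Let $f(z)=e^{t\theta\cdot z}$, where no $\theta_i$ is zero, and put $y_i=1/\theta_i$. In Lemma 2.4 we have $\ell_i=F(t\theta_i)$ and $\nu_i=2t\theta_iF(t\theta_i)-1+e^{-t^2\theta_i^2}$. Since $F(x)=\frac1{2x}+\frac1{4x^3}+O(|x|^{-5})$,

$$4t^2e^{-2t^2}C\ \longrightarrow\ yy^T+\operatorname{diag}(y_i^2)\qquad\text{as }t\to\infty.$$

The limit has largest eigenvalue $\lambda_1>\max y_i^2$, with eigenvector components proportional to $y_i/(\lambda_1-y_i^2)$. Their magnitudes decrease as $|\theta_i|$ increases. For large $t$, the leading eigenvector has the correct signs but ranks the inputs in reverse order.

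Now let $d=2n$, and let $\theta$ be proportional to a vector with $n$ entries $1$ and $n$ entries $\epsilon$. The limit matrix has $\lambda_1\ge|y|^2\ge n\max y_i^2$ and $\lambda_2\le\max y_i^2$. As $\epsilon\to0$, its leading eigenvector concentrates on the last $n$ coordinates. So an arbitrarily large ratio $\lambda_1/\lambda_2$ is compatible with a leading eigenvector almost orthogonal to $\theta$.

### 5.2. Example 2: A Call Option Payoff

Let $h(x)=\max(x-K,0)$. Splitting according to whether $|Z-Z'|\ge K/2$ gives

$$\Gamma\le\frac{8\sigma^2}{K^2}+2\,\mathrm P(Z>K)\,\mathrm P(Z>K/2).$$

As $K\to\infty$ we have $\sigma^2\sim2K^{-2}\mathrm P(Z>K)$, and hence $\Gamma/\sigma^2\to0$. By Theorem 4.1, the true direction repels the undamped iteration when the strike is large. Algorithm 1 converges for every strike.

### 5.3. Example 3: A Discontinuous Function

Let $f(z)=\mathbf 1\{\theta\cdot z>0\}$, as in [18]. If $\theta_i\ne0$, the pair $(x,y)=(\theta\cdot z,\theta\cdot z^i)$ has a positive continuous density. Therefore

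$$C_{ii}=\theta_i^2\,\mathrm E\,\frac{\mathbf 1\{xy<0\}}{(x-y)^2}=\infty .$$

Any numerical computation for this function thus involves a regularization of the diagonal. The off-diagonal entries are finite, and $C_{ij}/(\theta_i\theta_j)\ge1/36$ whenever $\theta_i\theta_j\neq0$. By Corollary 2.3, the leading eigenvector has the signs of $\theta$ whichever positive numbers replace the infinite entries. Algorithm 2 does not use the diagonal, and converges to $\pm\theta$.

### 5.4. Example 4: Bimodal Inputs

Let $z_1,z_2$ be independent and uniform on $[-1.1,-0.9]\cup[0.9,1.1]$. Then $2z_1+z_2$ lies within $0.3$ of one of $\pm1,\pm3$, and so it determines the signs of both inputs. There is therefore a smooth $h$ with

$$h(2z_1+z_2)=\operatorname{sgn}z_1-\operatorname{sgn}z_2$$

on the support. Here $D_1f\ge0\ge D_2f$, and both are nonzero with probability $1/4$. Hence $C_{12}<0$, although both ridge coefficients are positive. The sign rule can thus fail without log-concavity.

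## 6. Conclusions

For a ridge function of independent log-concave inputs, the GAS matrix identifies the relevant inputs and the relative signs of their coefficients, whatever the profile. For Gaussian inputs we have determined all possible leading eigenvectors. We have also characterized the subspaces $V$ that place no constraint on the matrix, up to a multiple of the identity. In general, a single application of the method therefore does not return an exact reduction when one exists.

For one direction, repeating the method in rotated coordinates removes the bias, at a rate independent of the dimension. For two or more directions, self-consistent frames still exist but can be wrong, so an additional criterion is needed to choose among them.
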